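# The Price of Second-Order Optimality in Federated Learning: A Tight Trade-off between Rounds and Bits

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated methods such as FLEDGE find second-order stationary points in as few communication rounds as first-order ones, up to logarithms of the dimension $d$. We ask whether a logarithm is really needed when clients have unlimited computing power and may send long, arbitrary messages. We show that it is needed, and that it must be paid again at every saddle point. Under Hessian-heterogeneity $\zeta$, the optimal number of rounds for finding an $(\varepsilon,\sqrt{\rho\varepsilon})$-second-order stationary point with $B$ bits in total is
$$\Theta\!\left(\frac{\Delta\,\zeta^{1/2}\rho^{1/4}}{\varepsilon^{7/4}}\,\log\frac{d^2}{B}\right).$$
The constants are universal, and $B$ may range from nearly $d$ to nearly $d^2$. The lower bound holds for all randomized protocols, with no oracle or span restriction. Its proof uses an affine isoperimetric inequality to limit what a single message can reveal.

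## 1 Introduction

We consider $P\ge2$ clients who jointly solve
$$\min_{x\in\mathbb R^d}\Big\{f(x):=\frac1P\sum_{i=1}^Pf_i(x)\Big\},\tag{1}$$
where the smooth nonconvex function $f_i$ is known only to client $i$. Their goal is an $(\varepsilon,\delta)$-second-order stationary point (SOSP), that is, a point with $\|\nabla f(x)\|\le\varepsilon$ and $\nabla^2f(x)\succeq-\delta I$.

Let $\Delta$ be the initial gap, $\rho$ the Lipschitz constant of the Hessians, and $\zeta$ their heterogeneity. Our bounds depend on
$$N:=\Delta\rho^2/\delta^3,\qquad \kappa:=\zeta/\delta .$$
Up to a constant, $N$ is the number of saddle points that a descent method may have to escape.

### 1.1 Escaping saddle points

On one machine and with $\delta=\sqrt{\rho\varepsilon}$, accelerated methods find SOSPs with $\tilde O(\varepsilon^{-7/4})$ gradients or Hessian-vector products (Carmon et al. 2018). Zhang et al. (2026) proved that this exponent is optimal for randomized gradient methods, already for first-order points. Their bound does not grow with $d$.

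Dimension-dependent bounds are known for a single matrix. Simchowitz, El Alaoui and Recht (2018) showed that an extreme eigenvector requires $\Omega(\log d/\sqrt{\rm gap})$ matrix-vector queries. Kacham and Woodruff (2023) showed that matrix recovery requires $\Omega(\log d/\log\log d)$ rounds of $d^{2-\Omega(1)}$ linear measurements. All these results restrict how the input is accessed.

### 1.2 Federated learning

BVR-L-PSGD (Murata and Suzuki 2022) and FLEDGE (Oko, Akiyama, Murata and Suzuki 2022) find SOSPs in $\tilde O(\zeta\Delta(\varepsilon^{-2}+\rho^2\delta^{-4}))$ rounds, given enough local steps. Oko et al. observe that for $\delta=\sqrt{\rho\varepsilon}$ this is also their first-order bound.

The notation $\tilde O$ hides powers of $\log d$, and query lower bounds do not explain them. A client can diagonalize its own Hessian, search its whole landscape, and send any nonlinear summary. Clients can also prepare for later saddle points while working on the current one.

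Existing communication lower bounds do not settle the matter either. The multi-round bounds of Arjevani and Shamir (2015) assume a span condition. Dagan, Kur and Shamir (2019) allow arbitrary messages, but bound the number of bits for one ill-conditioned linear problem.

**Table 1.** Round complexity for $\delta=\sqrt{\rho\varepsilon}$.

| Result | Scope | Rounds |
|---|---|---|
| BVR-L-PSGD, FLEDGE | algorithms | $\tilde O(N\kappa)$ |
| Simchowitz et al. (2018) | one matrix, matrix-vector queries | $\Omega(\log d/\sqrt{\rm gap})$ |
| Kacham and Woodruff (2023) | one matrix, linear measurements | $\Omega(\log d/\log\log d)$ |
| Zhang et al. (2026) | one gradient query per round | $\Omega(N\sqrt{L/\delta})$ |
| **Corollary 3 (ours)** | **all protocols with $B$ bits** | $\Theta(N\sqrt\kappa\log(d^2/B))$ |

**Note:** $L$ is the gradient Lipschitz constant. The last row hides only universal constants.

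### 1.3 Our contributions

- **(i)** We prove a lower bound for arbitrary protocols (Theorem 2), in which $N$, $\sqrt\kappa$ and $\log(d^2/B)$ multiply. This is our main result.
- **(ii)** We give a matching protocol (Theorem 1). With full participation, it improves the rate $N\kappa$ to $N\sqrt\kappa$.
- **(iii)** It follows that second-order optimality is not free. Distributed gradient descent finds first-order points in a number of rounds independent of $d$. For SOSPs, raising the budget from $d^{1.01}$ to $d^{1.99}$ bits saves only a constant factor.

## 2 Preliminaries

We use the assumptions of Oko et al. (2022), with initial point $0$. The first three concern regularity.

**Assumption 1 (Gradient Lipschitzness).** Each $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2 (Bounded gap).** $f(0)-\inf f\le\Delta$.

**Assumption 3 (Hessian Lipschitzness).** Each $\nabla^2f_i$ is $\rho$-Lipschitz.

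The last one compares clients. We may take $\zeta\le 2L$.

**Assumption 4 (Hessian-heterogeneity).** $\|\nabla^2f_i(x)-\nabla^2f_j(x)\|\le\zeta$ for all $i,j,x$.

**Definition (Protocol).** An $(R,B)$-protocol has $R$ rounds. In each round, every client writes a prefix-free coded message on a public board. The message is any measurable function of the client's entire $f_i$, the earlier rounds, and a shared random seed. At most $B$ bits are written in total. The output is any measurable function of the board and the seed.

Server messages are free, because the board determines them. The model includes client sampling, compression, stochastic gradients and any number of local steps.

We write $c,C$ for positive universal constants and use natural logarithms. We assume $d\ge3$ and put $\Xi:=2PN(L/\delta)\log d$. The uniform probability measure on a sphere or a product of spheres is $\sigma$, and that on the unit sphere of a subspace $E$ is $\sigma_E$.

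## 3 Proposed Method

### 3.1 Algorithm description

The method combines three known ideas: alternating curvature steps with convex steps (Carmon et al. 2018), preconditioning by a local Hessian (Zhang and Xiao 2015), and block Chebyshev iteration. Below, $\gamma=\delta/2$ and $\mathrm{Ch}_n$ is the Chebyshev polynomial of degree $n=\lceil C\sqrt\kappa\log(\Xi d/q)\rceil$.

> **Algorithm 1** (block size $q$). Start at $x=0$ and repeat at most $CN$ times. Write $g=\nabla f(x)$, $H=\nabla^2f(x)$ and $\tilde H=\nabla^2f_1(x)+3\zeta I$.
>
> 1. If $\nabla^2f_1(x)$ has an eigenvalue below $-2\zeta$, let $u$ be its unit eigenvector and go to step 3.
> 2. Let $Z=I-\tilde H^{-1/2}(H+\frac\gamma2I)\tilde H^{-1/2}$. Draw a uniform orthonormal frame $\Omega\in\mathbb R^{d\times q}$ and compute $Y=\mathrm{Ch}_n(2Z-I)\Omega$. If $Y^\top(Z-I)Y$ has an eigenvalue at least $1$, with unit eigenvector $e$, let $u$ be the unit vector along $\tilde H^{-1/2}Ye$. Otherwise go to step 4.
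> 3. Choose the sign of $u$ so that $\langle g,u\rangle\le0$. Set $x\leftarrow x+\frac\gamma\rho u$ and begin the next repetition.
> 4. Minimize $\langle g,s\rangle+\frac12s^\top(H+2\gamma I)s$ over $\|s\|\le\gamma/\rho$, using $n$ accelerated projected gradient steps in the $\tilde H$-norm. If $\|s\|\le\gamma/(2\rho)$, output $x+s$. Otherwise set $x\leftarrow x+s$.

Client 1 carries out these steps. The other clients supply gradients and Hessian-vector products.

### 3.2 Convergence guarantee

**Theorem 1.** Suppose Assumptions 1–4 hold, $N,\kappa\ge1$, and $C\log(2N)\le q\le d$. With probability at least $9/10$, Algorithm 1 finds a $(\delta^2/\rho,\delta)$-SOSP. It uses $O(N\sqrt\kappa\log(\Xi d/q))$ rounds and at most $qd\,\Xi^{C_1}$ bits, where $C_1$ is universal.

## 4 Lower Bound

**Theorem 2.** There are universal constants $c_0,C_0>0$ with the following property. Let $N,\kappa\ge C_0$, $\varepsilon\le\delta^2/\rho$ and $B\ge d\log d$. Suppose an $(R,B)$-protocol finds an $(\varepsilon,\delta)$-SOSP with probability at least $1/2$ on every instance of (1) satisfying Assumptions 1–4. Then
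$$R\ \ge\ c_0\,N\sqrt\kappa\,\log\frac{c_0\,d^2}{N^5\kappa B}.$$

Taking $q=\lfloor B/(d\,\Xi^{C_1})\rfloor$ in Theorem 1 gives a matching bound.

**Corollary 3.** Let $\delta=\sqrt{\rho\varepsilon}$, $N,\kappa\ge C_0$ and $d\,\Xi^C\le B\le d^2\,\Xi^{-C}$, with $C$ a large universal constant. The optimal number of rounds is $\Theta(N\sqrt\kappa\log(d^2/B))$.

### 4.1 Instance description

We split the clients between two players, Alice and Bob, and build a chain of $T$ saddle points. At each one, the escape direction spans the intersection of a subspace of Alice and a subspace of Bob.

Fix $T\ge2$ and even integers $D,w$. Put
$$\alpha=w/D,\qquad k=(D-w)/2,\qquad m=40000\,w,\qquad M=\lceil e^{c_1D/T}\rceil ,$$
where $c_1$ is a small constant. For a large constant $C_*$, chosen last, assume
$$m\le D,\qquad B\ge D\log D,\qquad w^2\ge C_*T^3B.\tag2$$
These conditions imply $B\le D^2$ and $\alpha w\ge C_*T^3\log D$.

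**One stage.** Draw the following independently: a uniform $v\in\mathbb S^{D-1}$, standard Gaussian matrices $A^0\in\mathbb R^{k\times D}$ and $G^0\in\mathbb R^{m\times D}$, and a uniform $S\in\mathbb R^{w\times m}$ with orthonormal rows. Set
$$A=A^0(I-vv^\top),\qquad G=G^0-S^\top SG^0vv^\top,\qquad E=\ker A\cap\ker(SG).$$
We call the law of $(v,A,G,S)$ the *stage law*.

The space $E$ is a uniform $k$-dimensional subspace, and given $(A,G,S)$ the vector $v$ has law $\sigma_E$. To see this, fix $S$. The matrix $(I-S^\top S)G$ is independent of $(v,A,SG)$, whose law is invariant under rotations of $\mathbb R^D$. Rotations within $E$ fix $(A,SG)$ and act transitively on the sphere of $E$.

**One player's input.** The input $X$ contains independent pairs $(A_j,G_j)$, $1\le j\le T$, from the stage law. It also contains a complete $M$-ary tree of depth $T$. Independently at each node $u$ of depth $j-1$:

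- draw $S_u$ from the conditional law of $S$ given $(A,G)=(A_j,G_j)$;
- give each child $u'$ an independent label $\ell_{u'}\sim\sigma_{E_u}$, where $E_u=\ker A_j\cap\ker(S_uG_j)$.

Choose a uniform root-to-leaf path $u_0,\dots,u_T$, which is not part of $X$, and put $v_j=\ell_{u_j}$. The tuples $(v_j,A_j,G_j,S_{u_{j-1}})$ are independent and follow the stage law. In particular, $\mathbf v=(v_1,\dots,v_T)$ is uniform.

Alice receives $X$. Bob's input $X'$, together with his path, is a conditionally independent copy given $\mathbf v$. Primes denote Bob's objects.

**The functions.** The variable $x$ has blocks $(y_j,z_j,z_j')\in\mathbb R^{D+2m}$ for $1\le j\le T$. Fix a smooth nondecreasing $\Psi$ that equals $0$ on $(-\infty,0.6]$ and $1$ on $[0.8,\infty)$. Define gates
$$\psi_u(y)=\Psi\Big(\frac{\langle y,\ell_u\rangle^2}{1+\|y\|^2}\Big),\qquad\psi_{\rm root}\equiv1.$$
With $\Lambda=C_\Lambda/\alpha^2$ for a large constant $C_\Lambda$, let
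$$\begin{aligned}F_X(x)=\sum_{j=1}^T\Big[&\Lambda\Big(\frac{\|A_jy_j\|^2}{D}+\alpha\Big\|\frac{G_jy_j}{\sqrt m}-z_j\Big\|^2\Big)+\frac{\|y_j\|^2}{200}\\&-\sum_{\mathrm{depth}(u)=j-1}\psi_u(y_{j-1})\Big(\frac{\|y_j\|^2}{1+\|y_j\|^2}+\frac1{1+\|S_uz_j\|^2}\Big)\Big].\end{aligned}$$
Define $F_{X'}$ in the same way, using $z'_j$, and put $F=F_X+F_{X'}$.

Assumption 3 prevents a gate from switching large curvature on or off, so the large quadratic terms are never gated. The auxiliary variables $z_j$ amplify the gated constraints, which would otherwise be too weak to single out $v_j$.

### 4.2 Hardness guarantee

**Lemma 4 (Landscape).** There is a universal $\eta\in(0,1)$ such that the following holds with probability at least $9/10$.

- (a) $F_X$ and $F_{X'}$ have $C$-Lipschitz Hessians of norm at most $C/\alpha^2$, and $F(0)-\inf F\le4T$.
- (b) Every $(\eta,\eta)$-SOSP of $F$ satisfies $\langle y_j,v_j\rangle^2\ge0.8(1+\|y_j\|^2)$ for all $j$.

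**Lemma 5 (Slow discovery).** Let
$$h_0=\frac{400T^2B}{w},\qquad h_1=\frac{c_1D}{4T},\qquad n=\Big\lfloor\frac1{4\alpha}\log\frac{h_1}{2h_0}\Big\rfloor .$$
Suppose Alice and Bob deterministically exchange $(T-1)n$ alternating messages of total length at most $B$. If the transcript determines a subset of $\mathbb S^{D-1}$ of measure at most $e^{-h_0}$, then this subset contains $v_T$ with probability at most $1/5$.

The proof of Lemma 5 divides time into phases of $n$ messages and discloses $v_j$ after phase $j$. Within a phase, the Busemann–Straus–Grinberg inequality shows that each message multiplies a bound on the log-likelihood ratios by at most $1+4\alpha$.

The main difficulty is to restart from $h_0$ after each disclosure. We show that the subtree below $v_j$ is lost among its $M$ siblings. We then show that the ungated matrices, which the players may discuss from the start, leak only $O(B/w)$ nats about each later direction.

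Several devices have precedents. Truncated likelihood ratios are used by Simchowitz et al. (2018). Klartag and Regev (2011) bring spherical Radon transforms into communication complexity. Monotone gates come from Carmon et al. (2020). Ungated quadratic terms and a fixed disclosure schedule appear in the oracle bound of Zhang et al. (2026). The tree is a form of pointer chasing (Nisan and Wigderson 1993).

## 5 Conclusion

For $\delta=\sqrt{\rho\varepsilon}$ and polynomially large dimension, we determined the round complexity of second-order optimality under subquadratic communication, up to universal constants. The lower bound also holds under client sampling. Our matching protocol uses full participation and unlimited local computation, and we leave the exact extra cost of sampling open.

## A Tools

### A.1 Geometric inequalities

**Proposition 6** (Busemann–Straus, Grinberg; see Dann et al. 2016, Theorem 1.2). Let $K\subset\mathbb R^D$ be a bounded Borel set and $E$ a uniform $k$-dimensional subspace. Then
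$$\mathbb E\,|K\cap E|^D\le\omega_k^D\,\omega_D^{-k}\,|K|^k,$$
where $\omega_i$ is the volume of the unit ball in $\mathbb R^i$.

Apply this to $K=\{t\theta:\theta\in\mathbb S^{D-1},\ 0\le t\le g(\theta)^{1/k}\}$ for bounded $g\ge0$. In polar coordinates, it says that $g\mapsto\int g\,d\sigma_E$ is a contraction from $L^{D/k}$ to $L^D$. Since $D/k\le D$, Minkowski's integral inequality shows that its tensor powers are contractions too. Hence, for independent uniform $E_1,\dots,E_r$ and measurable $\mathcal C\subset(\mathbb S^{D-1})^r$,
$$\mathbb E\big[(\sigma_{E_1}\otimes\dots\otimes\sigma_{E_r})(\mathcal C)^D\big]\le\sigma(\mathcal C)^k.\tag3$$

**Proposition 7** (Barthe et al. 2011, Proposition 9). Let unit vectors $u_i$ and weights $p_i>0$ satisfy $\sum_ip_iu_iu_i^\top\preceq I$. Then, for nonnegative $g_i$,
$$\int_{SO(D)}\prod_ig_i(Ou_i)^{p_i/2}\,dO\le\prod_i\Big(\int g_i\,d\sigma\Big)^{p_i/2}.$$

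Let $O$ be any random rotation and take $g_i$ to be the density of $Ou_i$. The variational formula for relative entropy gives $\sum_ip_i\mathrm{KL}(Ou_i\|\sigma)\le2\,\mathrm{KL}(O\|\mathrm{Haar})$. Now sample the $u_i$ from a measure $\mu$ on the sphere. The law of large numbers yields
$$\mathbb E_{u\sim\mu}\mathrm{KL}(Ou\,\|\,\sigma)\le2\,\|\mathbb E_\mu uu^\top\|\ \mathrm{KL}(O\,\|\,\mathrm{Haar}).\tag4$$

### A.2 Concentration inequalities

**Proposition 8** (Davidson and Szarek 2001; Halko et al. 2011, §10.1). Let $Z$ be an $a\times b$ standard Gaussian matrix. Each of the following fails with probability at most $2e^{-t^2/2}$.

- If $a\ge b$, all singular values of $Z$ lie within $\sqrt b+t$ of $\sqrt a$.
- For a fixed matrix $Y$, $\|ZY\|\le\|Y\|_F+(\sqrt a+t)\|Y\|$.

We also use Lévy's inequality: a $1$-Lipschitz function on $\mathbb S^{k-1}$ deviates from its mean by $t$ with probability at most $2e^{-ckt^2}$.

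## B Missing Proofs for Algorithm 1 (Proof of Theorem 1)

We first assume exact arithmetic and an exact solution in step 4.

**Curvature steps.** Assumption 4 gives $2\zeta I\preceq\tilde H-H\preceq4\zeta I$. A vector from step 1 satisfies $u^\top Hu\le-\zeta$. A vector from step 2 satisfies $u^\top Hu\le-\gamma/2$, by the definition of $Z$. By Assumption 3, step 3 then decreases $f$ by at least $(\frac14-\frac16)\gamma^3/\rho^2$.

In step 2 we have $\tilde H\succeq\zeta I$, so $0\preceq Z\preceq4I$. Suppose $H$ has a unit eigenvector $u$ with eigenvalue at most $-\gamma$. Then $u^\top\tilde Hu\le4\zeta$, and the Rayleigh quotient at $\tilde H^{1/2}u$ gives $\lambda_{\max}(Z)\ge1+1/(16\kappa)$.

With probability at least $1-2e^{-cq}$, a top unit eigenvector of $Z$ has squared projection at least $q/(2d)$ on the range of $\Omega$. Since $|\mathrm{Ch}_n(2\lambda-1)|\le1$ on $[0,1]$,
$$\lambda_{\max}\big(Y^\top(Z-I)Y\big)\ge\frac{q}{32\kappa d}\,\mathrm{Ch}_n\Big(1+\frac1{8\kappa}\Big)^2-1\ge2.$$
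The last step uses $\mathrm{Ch}_n(1+t)\ge\frac12(1+\sqrt{2t})^n$. By a union bound, with probability at least $9/10$ step 4 is reached only when $H\succ-\gamma I$.

**Convex steps.** In that case $\tilde H/(8\kappa)\preceq H+2\gamma I\preceq\tilde H$. The minimum value in step 4 is nonpositive, so
$$f(x+s)-f(x)\le-\gamma\|s\|^2+\tfrac\rho6\|s\|^3\le-\tfrac56\gamma\|s\|^2.$$
Thus each repetition that does not stop decreases $f$ by $c\delta^3/\rho^2$, and the algorithm stops within $CN$ repetitions. At that point $s$ is interior, so $g+Hs=-2\gamma s$. Assumption 3 gives
$$\|\nabla f(x+s)\|\le\delta^2/(2\rho),\qquad\nabla^2f(x+s)\succeq-\tfrac34\delta I.$$

**Precision and cost.** Choose units with $\delta=\rho=1$. Since $f$ never increases, $\|g\|\le\sqrt{2L\Delta}\le\Xi^{O(1)}$. The accelerated method converges at rate $1-(8\kappa)^{-1/2}$. Hence $n$ steps compute $s$ to any prescribed accuracy $\Xi^{-O(1)}$.

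Each inner iteration is a $\Xi^{O(1)}$-Lipschitz function of the earlier iterates and the received products. All these vectors have norm at most $\Xi^{O(n)}$. Therefore $O(n\log\Xi+\log d)=\Xi^{O(1)}$ bits per entry make all errors smaller than the slack in the tests and estimates above.

Individual gradients may be large, but their sum is bounded. It therefore suffices to send their rounded coordinates modulo a number of size $\Xi^{O(1)}$.

Each block product takes two rounds and $O(Pqd)$ entries, and there are $O(Nn)$ products. ∎

## C Missing Proofs for the Lower Bound

For one stage, write
$$\bar A=\begin{bmatrix}A\\A'\end{bmatrix},\qquad\bar G=\frac1{\sqrt m}\begin{bmatrix}G\\G'\end{bmatrix},\qquad W=\ker\bar A .$$
Almost surely $\dim W=w$ and $v\in W$. Let $y_W$ be the projection of $y$ on $W$. For $\xi=(y,z,z')$ put
$$Q(\xi)=\|\bar Ay\|^2/D+\alpha\|\bar Gy-(z,z')\|^2,\qquad\xi^\circ=(y_W,\bar Gy_W).$$
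The symbols $S,S'$ denote the matrices on the two hidden paths.

### C.1 Locating the second-order stationary points (Proof of Lemma 4)

**Lemma 9.** With probability at least $9/10$, the following hold at every stage.

1. $A,A',G,G'$ have norm at most $C\sqrt D$.
2. For unit $y\in W$, both $\|Gy\|^2/m$ and $\|G'y\|^2/m$ are within $1/20$ of $1$.
3. $\|\xi-\xi^\circ\|^2\le CQ(\xi)/\alpha^2$ for all $\xi$.
4. $\|SGy\|^2+\|S'G'y\|^2\ge cm\|y\|^2$ for $y\in W\cap v^\perp$.
5. Labels at distinct nodes of equal depth in one tree have inner product at most $0.1$ in absolute value. Every off-path label $\ell$ has $\|\ell_W\|\le1/2$.

At a given stage, property 2 fails with probability at most $Ce^{-cw}$.

*Proof.* We apply Proposition 8 repeatedly. Property 1 is immediate.

For property 2, $G^0$ is independent of $W$, so its singular values on $W$ are within $2\sqrt w$ of $\sqrt m$. Also $\|G-G^0\|=\|SG^0v\|\le2\sqrt w$. Both bounds fail with probability at most $Ce^{-cw}$, and $4\sqrt{w/m}=0.02$.

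For property 4, the stacked matrix $[SG;S'G']$ is a $2w\times(w-1)$ standard Gaussian matrix on $W\cap v^\perp$. Its smallest singular value is at least $0.3\sqrt w$, except with probability $2e^{-cw}$.

For property 3, $\bar A$ is a $(D-w)\times(D-1)$ standard Gaussian matrix on $v^\perp$. By interlacing, its $i$-th smallest singular value is at least the smallest one after deleting $i-1$ rows. Take $t=w/(4\sqrt D)$. Except with probability $2De^{-\alpha w/32}$, for every $i$ this value is at least
$$\sqrt{D-1}-\sqrt{D-w-i+1}-t\ge\frac{w+i}{8\sqrt D}.$$
Hence the pseudoinverse satisfies $\|\bar A^+\|\le8\sqrt D/w$ and $\|\bar A^+\|_F^2\le64D/w$. Its range is orthogonal to $v$, so $G\bar A^+=G^0\bar A^+$, and likewise for $G'$. The second part of Proposition 8, with $t=\sqrt m$, gives $\|\bar G\bar A^+\|\le C\sqrt D/w$. Property 3 now follows from
$$y-y_W=\bar A^+\bar Ay,\qquad\|\bar Ay\|\le\sqrt{DQ(\xi)},\qquad\|\bar Gy-(z,z')\|\le\sqrt{Q(\xi)/\alpha}.$$

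For property 5, each label is uniform on a sphere $\mathbb S^{k-1}$ given the rest of its owner's input. For an off-path label, this remains true given the other player's input as well. Moreover $\mathbb E\|\ell_W\|^2\le w/k\le1/16$. By Lévy's inequality, the total failure probability is at most $CTM^{2T}e^{-ck}$. This is at most $e^{-cD}$ if $c_1$ is small.

A union bound over the stages, using $\alpha w\ge C_*T^3\log D$, completes the proof. ∎

*Proof of Lemma 4.* We work on the event of Lemma 9.

(a) By property 5, two labels of equal depth in one tree satisfy $\langle y,\ell\rangle^2+\langle y,\tilde\ell\rangle^2\le1.1\|y\|^2$. Their gates therefore have disjoint supports. So each gated sum takes values in $[0,2]$, and its first three derivatives are bounded by universal constants.

Each such sum involves only two adjacent blocks. Consequently, the whole gated part has universally bounded second and third derivatives, and a universally bounded gradient in each block. The remaining part is a nonnegative quadratic form, of norm at most $C\Lambda$ by property 1. Finally, $F(0)\le0$ and $F\ge-4T$.

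(b) Let $x$ be an $(\eta,\eta)$-SOSP and let $\xi=(y,z,z')$ be one of its blocks.

*Off-path gates are closed.* Differentiating in the direction $\xi$ gives
$$2\Lambda Q(\xi)+\|y\|^2/50\le C\|\xi\|.$$
Properties 2 and 3 give $\|\xi\|^2\le C(\Lambda Q(\xi)+\|y\|^2)$. Thus $\|\xi\|\le C$ and $\Lambda Q(\xi)\le C$, with constants independent of $C_\Lambda\ge1$.

By property 3, a large $C_\Lambda$ ensures $\|y-y_W\|\le1/2$. Every off-path label then satisfies
$$\langle y,\ell\rangle^2\le\tfrac14(\|y\|+1)^2\le\tfrac12(1+\|y\|^2).$$
So all off-path gates vanish in a neighborhood of $x$.

*On-path gates are open.* We use induction on $j$. Suppose the two incoming on-path gates of block $j$ equal $1$, as they do for $j=1$. Put
$$\hat v=(v,\bar Gv),\qquad t=\langle y,v\rangle,\qquad\omega=\xi-t\hat v,\qquad\tau=\|y-tv\|^2.$$
We have $\|\hat v\|\le2$, $Q(\hat v)=0$ and $SGv=S'G'v=0$. Near $x$, as a function of block $j$, $F$ equals a constant plus
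$$\Lambda Q(\omega)-\frac1{1+\|Sz\|^2}-\frac1{1+\|S'z'\|^2}+\phi(t^2,\tau),$$
where
$$\phi(s,\tau)=\frac{s+\tau}{100}+\frac2{1+s+\tau}-\lambda\Psi\Big(\frac s{1+s+\tau}\Big).$$
Here $\lambda\in[0,4]$ is determined by block $j+1$, and $\lambda=0$ for $j=T$. The vectors $Sz$ and $S'z'$ depend only on $\omega$. Since $\Psi'\ge0$,
$$\phi_s\le\frac1{100}-\frac2{(1+\|y\|^2)^2}\le\phi_\tau.\tag5$$

The first- and second-order conditions along $\hat v$ read
$$|t\phi_s|\le\eta,\qquad\phi_s+2t^2\phi_{ss}\ge-2\eta.$$
Use the former if $t^2\ge\eta$. Otherwise use the latter, together with $|\phi_{ss}|\le C$. For small $\eta$, both cases give $\phi_s\ge-\sqrt\eta\ge-1/100$. By (5), $1+\|y\|^2\ge10$ and $\phi_\tau\ge-\sqrt\eta$.

The first component of $\omega^\circ$ lies in $W\cap v^\perp$. Properties 2 and 4 therefore give
$$\|\omega^\circ\|\le C\big(\|Sz\|+\|S'z'\|+\|\omega-\omega^\circ\|\big).$$
Differentiating along $\omega$, and using property 3 and $\|\xi\|\le C$, we obtain
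$$\eta\|\omega\|\ge2\Lambda Q(\omega)+c\big(\|Sz\|^2+\|S'z'\|^2\big)+2\tau\phi_\tau\ge(c'-2\sqrt\eta)\|\omega\|^2$$
for a universal $c'>0$. For small $\eta$, this forces $\tau\le\|\omega\|^2\le1$. Hence
$$\frac{t^2}{1+\|y\|^2}=1-\frac{1+\tau}{1+\|y\|^2}\ge0.8.$$
This proves the claim for block $j$ and opens the next two on-path gates. ∎

### C.2 Bounding the information in the transcript (Proof of Lemma 5)

We need two auxiliary lemmas. The first concerns a single player.

Fix $j$ and condition on $v_{<j}$. Attach to $u_{j-1}$ a fresh $(M+1)$-th child with its own subtree, generated by the same rules. This subtree is not part of $X$. Let $\tilde v_{\ge j}$ be the labels along a random path in it. We call them the *ghost labels*. Like $v_{\ge j}$, they are uniform.

For a set $\mathcal A$ of inputs, let $\bar a=\Pr[X\in\mathcal A]$. Let $a$ and $\tilde a$ be the densities, with respect to $\sigma$, of $v_{\ge j}$ and of $\tilde v_{\ge j}$ given $X\in\mathcal A$.

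**Lemma 10.** If $\bar a\ge e^{-2B}$, then $\|a-\tilde a\|_1\le2\sqrt{B/M}$, and for every $h\geq 0$,
$$\int a\,\mathbf 1[a>e^h]\,d\sigma\le4\sqrt{B/M}+4\exp\Big(\frac{4B}D-\frac{1-\alpha}{1+\alpha}\,h\Big).$$

*Proof.* Let $\mathcal H$ consist of the position of $u_{j-1}$ and all of $X$ except the $M$ child subtrees of that node. Given $\mathcal H$, these subtrees and the ghost subtree are independent and identically distributed.

Conditioning on $X\in\mathcal A$ costs relative entropy $\log(1/\bar a)\le2B$. By the chain rule and superadditivity, the conditional relative entropy of one child subtree given $\mathcal H$ is at most $2B/M$ on average over the children. The ghost subtree keeps its original law given $\mathcal H$. The hidden path enters a uniform child, independently of $X$. Pinsker's inequality and data processing give the first claim.

Next, let $E_j,\dots,E_T$ be the subspaces from which the ghost labels are drawn. Before conditioning on $\mathcal A$, they are independent and uniform. Given these subspaces and $X$, the ghost labels have law $\bigotimes_i\sigma_{E_i}$. Hölder's inequality and (3) yield, for any set $\mathcal C$,
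$$\bar a\int_{\mathcal C}\tilde a\,d\sigma=\mathbb E\Big[\mathbf 1_{\mathcal A}(X)\,\big(\textstyle\bigotimes_i\sigma_{E_i}\big)(\mathcal C)\Big]\le\bar a^{1-1/D}\sigma(\mathcal C)^{k/D}.$$

Take $\mathcal C=\{a>e^h\}$ and $\mu=\int_{\mathcal C}a\,d\sigma$, so that $\sigma(\mathcal C)\le e^{-h}\mu$. Then
$$\mu\le2\sqrt{B/M}+e^{2B/D}(e^{-h}\mu)^{k/D}.$$
If $\mu>4\sqrt{B/M}$, it follows that $\mu^{1-k/D}\le2e^{(2B-hk)/D}$. The second claim follows from $\frac D{D-k}\le2$ and $\frac k{D-k}=\frac{1-\alpha}{1+\alpha}$. ∎

The second lemma concerns the ungated matrices $\Sigma=(A,G,A',G')$ of one stage. Let $\mathcal G$ be the event in property 2 of Lemma 9. It depends only on $\Sigma$ and is invariant under rotations of $\mathbb R^D$.

**Lemma 11.** Condition on $\mathcal G$. If $v\to\Sigma\to\Pi$ is a Markov chain and $\Pi$ takes at most $2^B$ values, then $I(v;\Pi)\le4B/w$.

*Proof.* We first identify the law of $v$ given $\Sigma$. Before conditioning on $\mathcal G$, the vector $v$ has law $\sigma_W$ given $(A,A')$. Given $v$, the matrices $G,G'$ are independent of each other and of $(A,A')$.

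The vector $Gv$ is rotation invariant with length distributed as $\chi_{m-w}$. It is independent of the standard Gaussian matrix $G|_{v^\perp}$. Hence $G$ has density proportional to $\|Gv\|^{-w}$ with respect to a standard Gaussian matrix. Given $\Sigma$, the law of $v$ is therefore proportional to $e^{-V}\sigma_W$, where
$$V(v)=w\log\|Gv\|+w\log\|G'v\|.$$

Let $\lambda=\|\mathbb E[vv^\top\mid\Sigma]\|$, with top unit eigenvector $e\in W$. Integration by parts on the sphere of $W$, applied to $\langle v,e\rangle^2$, gives
$$1-w\lambda=\mathbb E\big[\langle v,e\rangle\langle\nabla V,e\rangle\mid\Sigma\big],$$
where $\nabla$ is the spherical gradient. Write the form $\|Gy\|^2/m$ on $W$ as $I+J$. On $\mathcal G$ we have $\|J\|\le1/20$, and
$$\nabla\log\|Gv\|=\frac{Jv-(v^\top Jv)v}{1+v^\top Jv}.$$
By Cauchy–Schwarz, each of the two terms of $V$ contributes at most $2w\lambda/19$ in absolute value. So $w\lambda\le1+4w\lambda/19$, which gives $\lambda\le2/w$.

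By rotation invariance, we may write $(v,\Sigma)=(Ov_0,\Sigma_0O^\top)$. Here $(v_0,\Sigma_0)$ has the same law as $(v,\Sigma)$, and $O$ is an independent Haar rotation. Given $\Sigma_0$, the vector $v_0$ is independent of $(O,\Pi)$. Applying (4) conditionally on $(\Sigma_0,\Pi)$ gives
$$I(v;\Pi)\le I(Ov_0;\Pi,v_0,\Sigma_0)\le\frac4w\,I(O;\Pi\mid\Sigma_0)\le\frac{4B}w.\qquad∎$$

*Proof of Lemma 5.* Let $\Pi_t$ be the transcript after $t$ messages. Define
$$\nu_j=\sup\Pr\big[v_{\ge j}\in\mathcal C(v_{<j},\Pi_{(j-1)n})\big],$$
where the supremum runs over measurable families of sets of measure at most $e^{-h_0}$. Clearly $\nu_1\le e^{-h_0}$. We must show that $\nu_T\le1/5$.

For large $C_*$, condition (2) implies $n\ge1$, $Tn\le D$, and
$$2e^{-B}+4e^{h_1}\sqrt{B/M}+4e^{4B/D-\alpha h_0}\le D^{-3}.\tag6$$
Indeed, $e^{h_1}\sqrt{B/M}\le De^{-h_1}$, $h_1\ge10\log D$, and $\alpha h_0=400T^2B/D$.

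Fix $j<T$ and condition on $v_{<j}$. The input pairs consistent with a transcript $\pi$ form a rectangle. Define $\bar a_\pi,a_\pi,\tilde a_\pi$ from Alice's side as above, and $\bar b_\pi,b_\pi,\tilde b_\pi$ from Bob's side. We use three facts.

- The inputs are independent given $\mathbf v$. Hence $(\Pi_t,v_{\ge j})$ has joint density $\bar a_\pi\bar b_\pi a_\pi b_\pi$.
- We have $\sum_\pi\bar a_\pi\bar b_\pi=1$, since these weights are the transcript law for independently drawn inputs.
- The transcripts with $\bar a_\pi<e^{-2B}$ have total probability at most $2^Be^{-2B}\le e^{-B}$. The same holds for $\bar b_\pi$.

**Growth within a phase.** For $0\le i\le n$, put $h^{(i)}=2h_0(1+4\alpha)^i\le h_1$. Let $\mathcal E_i$ be the event that
$$\max\{a_\pi(v_{\ge j}),\,b_\pi(v_{\ge j})\}\le e^{h^{(i)}}\qquad\text{for }\pi=\Pi_{(j-1)n+i}.$$
By Markov's inequality, $\mathcal E_0$ fails only when $v_{\ge j}$ lies in a set of measure at most $2e^{-2h_0}\le e^{-h_0}$. This set is determined by $v_{<j}$ and $\pi$. Averaging over $v_{<j}$ gives $\Pr[\mathcal E_0^c]\le\nu_j$.

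Suppose Alice sends message $i+1$ of the phase; the other case is symmetric. Bob's side of the rectangle does not change. On $\mathcal E_i\setminus\mathcal E_{i+1}$, the new transcript therefore has $b_\pi\le e^{h^{(i)}}$ and $a_\pi>e^{h^{(i+1)}}$.

Since $\alpha\le1/5$, we have $(1+4\alpha)\frac{1-\alpha}{1+\alpha}\ge1+\alpha$. Lemma 10 and (6) now give
$$\Pr[\mathcal E_i\setminus\mathcal E_{i+1}]\le e^{-B}+e^{h^{(i)}}\Big(4\sqrt{B/M}+4e^{4B/D-(1+\alpha)h^{(i)}}\Big)\le D^{-3}.$$
Thus
$$\Pr[\mathcal E_n^c]\le\nu_j+nD^{-3}.\tag7$$

**Restarting after a phase.** Let $\mathcal F$ be an event $\{v_{>j}\in\mathcal C(v_{\le j},\Pi_{jn})\}$ from the definition of $\nu_{j+1}$.

Consider the *ghost experiment* $\widetilde\Pr$. In it, $\mathbf v$ is uniform, and the two inputs are drawn independently from the law of $X$ given $(v_{<j},\tilde v_{\ge j})=\mathbf v$. The joint density of the transcript and $v_{\ge j}$ is then $\bar a_\pi\bar b_\pi\tilde a_\pi\tilde b_\pi$.

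On $\mathcal E_n$, both $a_\pi$ and $b_\pi$ are at most $e^{h_1}$. Comparing $a_\pi b_\pi$ with $\min(a_\pi,\tilde a_\pi)\min(b_\pi,\tilde b_\pi)$ gives
$$a_\pi b_\pi\le\tilde a_\pi\tilde b_\pi+e^{h_1}\big(|a_\pi-\tilde a_\pi|+|b_\pi-\tilde b_\pi|\big).$$
We integrate, sum over $\pi$, and apply Lemma 10 and (6):
$$\Pr[\mathcal F\cap\mathcal E_n]\le\widetilde\Pr[\mathcal F]+2e^{-B}+4e^{h_1}\sqrt{B/M}\le\widetilde\Pr[\mathcal F]+D^{-3}.\tag8$$

For $i>j$, the ghost label $\tilde v_i$ is generated from $(A_i,G_i)$ and fresh randomness alone. So in the ghost experiment, given $v_{\le j}$, the pairs $(v_i,\Sigma_i)$ with $i>j$ are independent and have their original law. For the same reason, $v_{>j}\to\Sigma_{>j}\to\Pi_{jn}$ is a Markov chain.

Condition also on $\mathcal G$ at every stage $i>j$. The pairs remain independent and $v_{>j}$ remains uniform. The chain rule and Lemma 11 give $I(v_{>j};\Pi_{jn})\le4TB/w$.

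If $v_{>j}$ were independent of the transcript, $\mathcal F$ would have probability at most $e^{-h_0}$. Data processing for relative entropy therefore gives
$$\widetilde\Pr[\mathcal F]\le\frac{4TB/w+\log2}{h_0}+CTe^{-cw}\le\frac1{80T}+CTe^{-cw}.\tag9$$

Combining (7), (8) and (9), we obtain
$$\nu_{j+1}\le\nu_j+(n+1)D^{-3}+\frac1{80T}+CTe^{-cw}.$$
Summing over $j<T$ gives $\nu_T\le1/5$. ∎

### C.3 Rescaling (Proof of Theorem 2)

We may assume that the logarithm in the theorem is positive. Choose:

- $T=\lfloor c_2N\rfloor$;
- $D$, the largest even integer at most $d/(3T)$;
- $w$, the smallest even integer at least $C_2D/\sqrt\kappa$.

The constants $c_2$ and $C_2$ are fixed below. For large $C_0$ and small $c_0$, we have $T\ge2$, $\alpha=\Theta(\kappa^{-1/2})$, and
$$\frac{w^2}{T^3B}\ge\frac{c\,d^2}{N^5\kappa B}\ge C_*.$$
Thus (2) holds. The instance uses $T(D+2m)\le d$ coordinates, and we let the functions ignore the others.

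Let $C_3\ge1$ be the Hessian Lipschitz constant in Lemma 4. Put $\beta=\delta/\eta$ and $r=3C_3\beta/\rho$. Split the clients into groups of sizes $P_1=\lceil P/2\rceil$ and $P_2=\lfloor P/2\rfloor$. Give the clients in the two groups, respectively, the functions
$$\frac P{P_1}\beta r^2F_X(x/r)\qquad\text{and}\qquad\frac P{P_2}\beta r^2F_{X'}(x/r).$$
Then $f(x)=\beta r^2F(x/r)$, and both factors $P/P_1$ and $P/P_2$ are at most $3$.

On the event of Lemma 4, Assumption 3 holds by the choice of $r$. The gap is at most $4T\beta r^2\le\Delta$ for small $c_2$. Every Hessian has norm at most $C\delta/\alpha^2\le\zeta/2\le L$ for large $C_2$. So Assumptions 1, 2 and 4 hold as well.

Since $\varepsilon/(\beta r)\le\eta$, every $(\varepsilon,\delta)$-SOSP of $f$ rescales to an $(\eta,\eta)$-SOSP of $F$. By Lemma 4(b) and Lévy's inequality, such an output confines $v_T$ to a double cap of measure at most $2e^{-cD}$. This is at most $e^{-h_0}$, because $h_0\le400D/C_*$.

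Alice and Bob simulate one round with two messages. Suppose $2R\le(T-1)n$. We pad the protocol with empty messages and apply Lemma 5 for each value of the seed. The protocol then finds an SOSP of the random instance with probability at most $1/5+1/10$.

However, its guarantee and Lemma 4 give success probability at least $\frac12\cdot\frac9{10}$. This is a contradiction, so
$$R>\frac{(T-1)n}2\ge c_0N\sqrt\kappa\,\log\frac{c_0d^2}{N^5\kappa B}.$$
The last step uses $h_1/(2h_0)\ge c\,w^2/(T^3B)$. ∎
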